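# Subsampled Trust Region Methods Select Minima by Hessian Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which interpolating minima attract the trust region method when each iteration uses one minibatch of size $b$ and solves its non-convex subproblem globally. In the first part, we show that, under non-degeneracy conditions and an arbitrarily small random perturbation of the trust region norm, the deciding quantity is the rank of the Hessian. Minima of rank at most $b$ attract the iterates at a linear rate. Minima of larger rank expel them in logarithmic time, for every batch size short of the full data set. When the radius is capped by the gradient norm, we prove a local form of a conjecture of Anonymous (2018): the method leaves sharp minima and stays at flat ones. In the second part, we study generalization. For wide deep linear networks and for a gated network, bounded iterates can drive the training loss to zero only if the test error also goes to zero. For the gated network this happens from an open set of initial points, while SGD overfits from an open set.

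## 1 Introduction

An over-parameterized network has many parameter vectors with zero training loss, and the optimizer decides which one is returned. This choice has been studied in depth for SGD, and much less for second order methods. Anonymous (2018) proposed a gradient based solver for the global minimum of the trust region subproblem, and trained convolutional networks with subsampled gradients and Hessians. When started at the solution found by large batch SGD, their method made the training loss jump and then reached a better test error. They conjectured that it avoids sharp minima, and left two questions open: why does it escape, and does the subsampled method converge?

In this paper we answer both questions near interpolating minima. The mechanism is as follows. The Hessian of a minibatch loss has small negative eigenvalues, along directions that barely change the predictions on that batch. A global solver spends the available radius in these directions. This changes the predictions on the *other* samples, unless their gradients lie in the span of the batch gradients. The ratio test sees only the batch, so it accepts the step and doubles the radius. The next batch then starts from a larger residual and a larger radius. The method can therefore settle only where fitting one batch determines the remaining training predictions to first order, which is a form of cross-validation.

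We prove the following for Algorithm 1.

- **Selection by rank (Theorems 4, 6 and 7).** For $1/2<\alpha<1$, a non-degenerate minimum attracts if its Hessian has rank at most $b$, and repels otherwise. Repulsion holds for every $\alpha<1$, however small the nonzero eigenvalues are, and even when the batch omits only one sample.
- **Sharp and flat minima (Theorems 4 and 8).** For $\alpha=1$, a minimum with independent sample gradients repels if it is sharp enough and is stable if it is flat enough. With Cauchy steps in place of global steps, both kinds are stable.
- **Generalization (Theorems 9 and 10).** For any smoothly parameterized linear predictor and generic data, every overfitting minimum has full rank. For the networks in Section 4, a bounded run with vanishing training loss therefore has vanishing test error.

These results describe which minima can be limits. We do not prove that the method reaches a good minimum from every initial point.

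**Algorithm 1** Subsampled trust region method

> **Input:** $x_0$; radii $0<\Delta_0\le\Delta_{\max}$; batch size $b$; parameters $\kappa>0$, $\alpha\in[0,1]$, $\sigma\in(0,1/2]$.
>
> For $t=0,1,\dots$:
>
> 1. Draw a uniformly random batch $S$ of size $b$. Set $g=\nabla F_S(x_t)$ and $H=\nabla^2F_S(x_t)$.
> 2. Draw $M=I+\sigma E$, where $E$ is symmetric with independent upper triangular entries, uniform on $[-1/d,1/d]$.
> 3. *Gradient test.* If $g=0$ or $\Delta_t>\kappa\|g\|^\alpha$, reject. Otherwise compute a global solution $z_t$ of
> $$\min_z\ f(z)=g^\top z+\tfrac12z^\top Hz\quad\text{s.t.}\quad z^\top Mz\le\Delta_t^2. \tag{1}$$
> 4. *Ratio test.* Accept if $q=\big(F_S(x_t+z_t)-F_S(x_t)\big)/f(z_t)\ge0.9$, and reject otherwise.
> 5. On acceptance, set $x_{t+1}=x_t+z_t$ and $\Delta_{t+1}=\min\{2\Delta_t,\Delta_{\max}\}$. On rejection, set $x_{t+1}=x_t$ and $\Delta_{t+1}=\Delta_t/2$.

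## 2 Background and Related Work

### 2.1 Stochastic trust region methods

With $\alpha=\kappa=1$ and $M=I$, Algorithm 1 is the stochastic method of Anonymous (2018), with all quantities evaluated on one batch. With $\alpha=0$ and $\kappa=\Delta_{\max}$, only the classical ratio test remains. Radii tied to a fractional power of the residual appear in Fan (2006).

The random norm is our addition. It removes the hard case of the subproblem, as the random perturbation of $g$ does in Carmon & Duchi (2016), and it rules out exact cancellations. For $\alpha<1$, every $\sigma>0$ gives escape.

Existing convergence theory assumes that the models become accurate as the radius shrinks (Chen et al., 2018; Blanchet et al., 2019), or uses full gradients (Xu et al., 2020), or drops the ratio test (Curtis & Shi, 2022). Under interpolation, Yang & Wang (2026) analyze a same-sample ratio test for a first order model with $H=I$. None of these covers a fixed batch size with the true batch Hessian and a same-batch ratio test. We show that convergence can fail in that setting at every global minimum of a network.

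### 2.2 Second order methods near non-isolated minima

The closest work is by Rebjock & Boumal (2023a;b). They observed that small negative eigenvalues near a manifold of minima push the exact step to the boundary, which defeats the usual capture theorems. They also proved that Cauchy steps and truncated conjugate gradients avoid the problem. Their observation is our starting point. Their method is full batch, so its loss never increases. The growth of the loss, the threshold at rank $b$ and the link to generalization all come from subsampling, and to our knowledge are new.

### 2.3 Minima selection and generalization

Keskar et al. (2017) linked large batch training to sharp minima. Stability analysis shows that SGD leaves minima whose sharpness exceeds a threshold set by the step size and batch size (Wu et al., 2018). The escape is exponentially fast because the noise grows with the loss (Wu et al., 2022). Our feedback loop is similar, but for $\alpha<1$ it has no sharpness threshold. Added label noise makes SGD drift toward flat minima (Damian et al., 2021; Li et al., 2022), whereas we do not perturb the labels. Dinh et al. (2017) pointed out that sharpness changes under reparameterization. The rank of the Hessian at a minimum does not.

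Cooper (2021) used Sard's theorem to show that generic labels give a smooth set of minima. Luo et al. (2023) showed that, in two-layer networks, some branches of perfectly generalizing minima are separated from the others and locally attract gradient flow. We use geometry of the same kind. The new point is that the overfitting minima repel.

**Notations.** The residuals $r_1,\dots,r_n:\mathbb R^d\to\mathbb R$ are $C^3$, with $n\ge3$ and $1\le b<n$. We set $F=\|r\|^2/2n$ and $F_S=\|r_S\|^2/2b$. A *minimum* is a point where $F=0$. The Jacobians of $r$ and $r_S$ are $J$ and $J_S$, and $A_S(x,\omega)=\sum_{i\in S}\omega_i\nabla^2r_i(x)$. Thus
$$g=\tfrac1bJ_S^\top r_S,\qquad H=\tfrac1b\big(J_S^\top J_S+A_S(x,r_S)\big). \tag{2}$$
At a minimum, $\operatorname{rank}\nabla^2F=\operatorname{rank}J$. The smallest eigenvalue of $H$ is $\lambda_1$. Since $\|E\|\le1$, we have $\frac12I\preceq M\preceq\frac32I$. The *Cauchy step* minimizes $f$ over the feasible points $-\eta M^{-1}g$ with $\eta\ge0$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. Conditioning on the history before iteration $t$ is written $\mathbb P_t$ or $\mathbb E_t$.

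## 3 Selection of Minima by the Trust Region Method

All proofs not given here are in the appendix.

### 3.1 Properties of the global step

We start from the classical optimality conditions (Moré & Sorensen, 1983; Conn et al., 2000).

**Lemma 1.** *(Global minimum) A feasible $z$ solves (1) if and only if there is $\lambda\ge0$ such that*
$$(H+\lambda M)z=-g,\qquad\lambda(\Delta^2-z^\top Mz)=0,\qquad H+\lambda M\succeq0.$$

The next lemma shows that the ratio test accepts steps much longer than the batch residual.

**Lemma 2.** *(Ratio test) Let $U$ be bounded and $\gamma>0$. Suppose that $x\in U$, $\rho=\|r_S(x)\|>0$ and $\|g\|\ge\gamma\rho$. If $z$ is the global step or the Cauchy step and $\|z\|^2\le\rho$, then*
$$|q-1|\le C\|z\|^2/\min\{\Delta,\rho\},$$
*where $C$ depends only on $r$, $b$, $U$ and $\gamma$.*

The main technical tool is the following estimate. It is uniform in $g$ and $\Delta$, and it does not degrade as $\lambda_1\to0$ with $\chi$ fixed.

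**Lemma 3.** *(Anti-concentration) Fix $d\ge2$, $g\ne0$, $\Delta>0$ and $H$ with $\lambda_1<0$. Almost surely, the solution $z$ of (1) is unique and lies on the boundary. Its law has a density. Let $e$ be a unit vector with $\|He\|\le\chi|\lambda_1|$, where $\chi\ge1$. Then for every vector $a$ with $a^\top e\neq0$ and every interval $\mathcal I$,*
$$\mathbb P\big(a^\top z/\Delta\in\mathcal I\big)\le\frac{Cd^5\chi}{\sigma|a^\top e|}\,|\mathcal I|,$$
*with an absolute constant $C$.*

### 3.2 Escape of the iteration

We use two assumptions on a minimum $x^*$.

**Assumption 1.** *(Rank above the batch size) Any $b+1$ of the gradients $\nabla r_i(x^*)$ are linearly independent.*

**Assumption 2.** *(Negative curvature) For every batch $S$ and every $\omega\ne0$, the quadratic form $A_S(x^*,\omega)$ takes a negative value on $\ker J_S(x^*)$.*

Assumption 2 holds whenever each $A_S(x^*,\omega)$ has more than $b$ negative eigenvalues. Section 4 verifies both assumptions for several networks. Evaluating at $x^*$, define
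$$s=\min_{|T|=b+1}\sigma_{\min}(J_T),\qquad\chi=\max_{S,\ \|\omega\|=1}\frac{\|A_S(x^*,\omega)\|}{\big|\min\{v^\top A_S(x^*,\omega)v:\ v\in\ker J_S,\ \|v\|=1\}\big|}.$$
Then $s>0$, and $1\le\chi<\infty$ by compactness. Let $\mu(x)$ be the $(b+1)$-th smallest of the numbers $|r_i(x)|$.

**Theorem 4.** *(Escape) Let $x^*$ satisfy Assumptions 1 and 2. Suppose that either $\alpha<1$, or $\alpha=1$ and*
$$\kappa s^2/b\ge C_0\,nd^5\chi/\sigma, \tag{3}$$
*where $C_0$ is an absolute constant. For every $\delta>0$ there are $\epsilon,\bar\Delta>0$ and a neighborhood $V$ of $x^*$ with the following property. If $x_0\in V$, $F(x_0)>0$ and $\Delta_0\le\bar\Delta$, then there is an almost surely finite stopping time $\tau$ with*
$$\mathbb P\big(F(x_\tau)\ge\epsilon\big)\ge1-\delta,\qquad\mathbb E\tau\le C+6\log_2\frac1{\Delta_0}+12\log_2\frac1{\mu(x_0)}.$$

The level $\epsilon$ does not depend on how small the initial loss and radius are. The coefficients of the logarithms do not depend on $b$. We call a minimum *repelling* if it satisfies the hypotheses of Theorem 4.

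**Corollary 5.** *Almost surely, a run with $F(x_t)>0$ for all $t$ has the following properties.*

1. *It does not converge to a repelling minimum.*
2. *If $\alpha>0$ and $F(x_t)\to0$, then none of its accumulation points is repelling.*

### 3.3 Convergence of the iteration

When every batch sees all the curvature, steps along negative curvature do no harm.

**Theorem 6.** *(Convergence) Let $1/2<\alpha\le1$. Suppose that $F$ vanishes on a $C^2$ manifold $\mathcal M\ni x^*$, and that $\ker J_S(x^*)=T_{x^*}\mathcal M$ for every batch $S$. Let $\sigma$ be small enough and $x_0$ close enough to $x^*$. Then, for every $\Delta_0$ and every outcome of the random draws, $x_t$ converges R-linearly to a point of $\mathcal M$, and*
$$\sum_t\|x_{t+1}-x_t\|\le C\operatorname{dist}(x_0,\mathcal M)^\alpha.$$

We call $x^*$ *attracting* if this conclusion holds. Theorems 4 and 6 meet at an exact threshold.

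**Theorem 7.** *(Selection by rank) Let $1/2<\alpha<1$, and let $x^*$ be a minimum with $k=\operatorname{rank}\nabla^2F(x^*)$. Suppose that the minima near $x^*$ form a $C^2$ manifold of codimension $k$, and that any $k$ sample gradients at $x^*$ are independent. If $k>b$, suppose also that Assumption 2 holds. Then for all small $\sigma>0$, the point $x^*$ is attracting if $k\le b$ and repelling if $k>b$.*

*Proof.* If $k\le b$, every $J_S(x^*)$ has rank $k$. Its kernel contains the tangent space and has the same dimension, so Theorem 6 applies. If $k>b$, Assumption 1 holds and Theorem 4 applies. □

### 3.4 Flat minima and other solvers

Call $x^*$ *stable* if, for every $\delta>0$, a run started close enough to $x^*$ has total path length at most $\delta$ with probability at least $1-\delta$.

**Theorem 8.** *(Stability) Let $x^*$ be a minimum with $\operatorname{rank}J(x^*)=n$, and let $\beta=\max_S\|\nabla^2F_S(x^*)\|$. For small enough $\sigma$, the point $x^*$ is stable for each of the following methods:*

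- *(a) Algorithm 1 with $\alpha=1$ and $\kappa\beta<1$;*
- *(b) Algorithm 1 with Cauchy steps, for any $\alpha$ and $\kappa$;*
- *(c) SGD with batch size $b$ and a constant step size $\eta\le1/\beta$.*

*In case (c), almost every run that stays near $x^*$ also has $F(x_t)\to0$.*

Part (a) and Theorem 4 give the local form of the conjecture of Anonymous (2018). Take $\alpha=\kappa=1$ and a minimum of rank $n$ that satisfies Assumption 2. It is stable if all batch Hessians have norm below 1. It repels if the smallest positive eigenvalue $\lambda^+$ of $\nabla^2F(x^*)$ is at least $C_0bd^5\chi/\sigma$, because $s^2\ge n\lambda^+$ by eigenvalue interlacing. Multiplying the residuals by a large constant leaves $\chi$ unchanged, so sharpness alone turns a stable minimum into a repelling one.

Part (b) isolates the cause. With the same batches, tests and random norms, the escape disappears when the global step is replaced by the Cauchy step.

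## 4 Generalization Ability

### 4.1 Minima that repel

For a realizable linear predictor with a $C^\infty$ parameterization $G$, the residuals are
$$r_i(x)=\langle\xi_i,G(x)-\theta^*\rangle. \tag{4}$$
For isotropic inputs the test error is $\|G(x)-\theta^*\|^2$. A minimum *overfits* if $G(x)\ne\theta^*$.

**Proposition 1.** *The following minima almost surely have rank $n$, and so satisfy Assumption 1:*

- *all overfitting minima of (4), if the inputs have a joint density;*
- *all minima of $r_i=\phi_i(x)-y_i$, if the $\phi_i$ are $C^\infty$ and the labels have a joint density.*

**Proposition 2.** *Assumptions 1 and 2 hold in the following cases.*

- *(Deep linear networks) The model is (4) with $G=W_L\cdots W_1$, $L\ge2$ and all hidden widths above $b$, and the minimum has rank $n$.*
- *(Nonlinear networks) The residuals are $r_i=\sum_{j=1}^ma_j\varphi(w_j^\top\xi_i)-y_i$, with $m>b$, $\varphi\in C^3$, $\varphi'>0$ and $y\ne0$. Any $b+1$ inputs are independent, and the minimum is arbitrary.*

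The second case includes the smoothed ReLU of Anonymous (2018). It also covers deep networks, with $\xi_i$ read as the input to the last hidden layer at $x^*$. By Corollary 5, for $\alpha<1$ the method almost surely converges to *no* global minimum of such a two-layer network, unless it lands on one exactly. If all $n$ inputs are independent, each of these minima is stable for SGD with a small step size.

When the data come from a teacher, the same obstruction prevents overfitting.

**Theorem 9.** *(No overfitting) Consider (4) with inputs that have a joint density, and let $0<\alpha<1$. Suppose that Assumption 2 holds at all minima of rank $n$, as it does for deep linear networks with hidden widths above $b$. Then almost surely, a bounded run with $0<F(x_t)\to0$ satisfies $G(x_t)\to\theta^*$.*

*Proof.* Every accumulation point is a minimum. Overfitting minima are repelling by Proposition 1, so Corollary 5 excludes them. □

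### 4.2 Comparison with SGD

We now give a model in which the overfitting minima repel and the teacher also attracts. Split the input into $m$ blocks of size $p$, and give each block a filter $w_j\in\mathbb R^p$ and a scalar gate $a_j$:
$$G(a,w)=(a_1w_1,\dots,a_mw_m)\in\mathbb R^{mp}.$$
A similar parameterization is studied by Li et al. (2023). Let $\theta^*$ have $m_0\ge1$ nonzero blocks, and let the $\xi_i$ be independent standard Gaussian vectors.

**Theorem 10.** *Let $1/2<\alpha<1$ and*
$$m_0p+m-m_0\le b,\qquad b+(m_0+1)p\le n<mp.$$
*For almost every data set, the following hold.*

1. *Start Algorithm 1 at any point with nonzero gates and $F(x_0)>0$. Almost surely, if the run is bounded and its training loss tends to zero, then its test error tends to zero.*
2. *For small $\sigma$, there is a nonempty open set of initial points from which Algorithm 1 converges R-linearly to zero training loss and zero test error.*
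3. *For every small constant step size, there is a nonempty open set of initial points from which SGD, with probability at least $0.99$, converges to zero training loss and test error at least 1.*

For example, one may take $m=p\ge5$, $m_0=1$, $b=2p$ and $n=4p$. The batch is then half of the data, and the number of samples is of the order of the square root of the dimension.

## 5 Discussion

Near an interpolating minimum, a globally solved subproblem tests whether one batch determines the other training predictions. The subsampled method converges where the test passes and escapes where it fails. The outcome is decided by the rank of the Hessian, and sharpness enters when the radius is capped by a multiple of the gradient norm. This also suggests why the hybrid scheme of Anonymous (2018) helps: at a minimum of rank $n$, a final phase of SGD can converge where the trust region method cannot.

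Several questions remain open.

- Theorem 4 raises the loss to a fixed, possibly small, level. It does not say where the iterates go next, or whether they stay bounded.
- Our escape proof needs $\sigma>0$. For $\alpha=1$, there is a large gap between (3) and the condition $\kappa\beta<1$.
- The experiments of Anonymous (2018) use one or two inner iterations. Such steps are neither Cauchy steps nor global steps, so our theorems do not apply to those runs directly.

## A Proofs

### A.1 Proof of Lemma 2

By (2),
$$2b\,f(z)=\|r_S+J_Sz\|^2-\rho^2+z^\top A_S(x,r_S)z,$$
and the last term is $O(\rho\|z\|^2)$. Since $f(z)\le0$ and $\|z\|^2\le\rho$, we get $\|r_S+J_Sz\|\le C\rho$. Taylor's theorem gives $r_S(x+z)=r_S+J_Sz+O(\|z\|^2)$. Hence
$$|F_S(x+z)-F_S(x)-f(z)|\le C\rho\|z\|^2.$$
Both steps achieve the Cauchy decrease, so
$$-f(z)\ge c\|g\|\min\{\Delta,\|g\|/\|H\|\}\ge c\rho\min\{\Delta,\rho\}.$$
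Dividing the two bounds proves the lemma. □

### A.2 Proof of Lemma 3

We bound the derivative of $a^\top z$ with respect to $M$ from below, and then count level crossings on lines. Bounding probabilities by algebraic degree is a standard idea; see Demmel (1988). All constants in this proof are absolute.

Put $u=z/\Delta$ and replace $g$ by $g/\Delta$. By Lemma 1, $\lambda\ge\frac23|\lambda_1|>0$ and
$$(H+\lambda M)u=-g,\qquad u^\top Mu=1. \tag{5}$$
In particular $2/3\le\|u\|^2\le2$.

*Step 1: the hard case has probability zero.* Let $N=d(d+1)/2$. Suppose that $H+\lambda M$ has a unit null vector $v$. Then $g^\top v=0$ and $Mv=-Hv/\lambda$. The triples $(v,\lambda,M)$ satisfying these conditions form a smooth manifold of dimension $(d-2)+1+(N-d)=N-1$. Its projection to the space of symmetric matrices is therefore null.

Let $\Omega$ be the set of $M$, in the interior of the support, for which $H+\lambda M\succ0$. It has probability one, and on it the minimizer is unique. The Jacobian of (5) in $(u,\lambda)$ is invertible there, because $u^\top M(H+\lambda M)^{-1}Mu>0$. By the implicit function theorem and Lemma 1, $\Omega$ is open and $(u,\lambda)$ is smooth on it. Its derivative in a direction $\dot M$ is the unique solution of
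$$(H+\lambda M)\dot u+\dot\lambda Mu+\lambda\dot Mu=0,\qquad2u^\top M\dot u+u^\top\dot Mu=0. \tag{6}$$

*Step 2: moving the solution.* For any vector $e$, set
$$\vartheta=u^\top Me-\frac{u^\top He}\lambda,\qquad\psi=-\frac{He}\lambda-Me-\vartheta Mu,\qquad\dot M=\frac{\psi u^\top+u\psi^\top}{\|u\|^2}-\frac{(u^\top\psi)uu^\top}{\|u\|^4}.$$
Then $\dot Mu=\psi$ and $u^\top\psi=-2u^\top Me$. So $(\dot u,\dot\lambda)=(e,\lambda\vartheta)$ solves (6). Thus $M\mapsto u$ is a submersion, and $u$ has a density.

For the vector $e$ in the statement, $\|He\|/\lambda\le\frac32\chi$, so $\|\dot M\|\le C\chi$. Let $\phi(M)=a^\top u$, and let $\partial_{kl}$ be the derivative in an upper triangular entry. The derivative of $\phi$ in the direction $\dot M$ is $a^\top e$. Hence, on $\Omega$,
$$\sum_{k\le l}|\partial_{kl}\phi|\ge\frac{|a^\top e|}{C\chi}. \tag{7}$$

*Step 3: counting crossings.* Fix all upper triangular entries except one, called $\zeta$. We claim that, for every $y$, at most $8d^2$ values of $\zeta$ satisfy $M\in\Omega$, $\phi=y$ and $\partial_\zeta\phi\ne0$.

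Let $P=\det(H+\lambda M)$ and $w=-\operatorname{adj}(H+\lambda M)g$, viewed as polynomials in $(\lambda,\zeta)$. Each such $\zeta$ gives a common zero, with $P\ne0$, of
$$w^\top Mw-P^2\qquad\text{and}\qquad a^\top w-yP.$$
Their degrees are at most $4d$ and $2d$. Dividing by $P^2$ and $P$ turns them into $\tilde u^\top M\tilde u-1$ and $a^\top\tilde u-y$, where $\tilde u=w/P$. The $\lambda$-derivative of the first function is $-2u^\top M(H+\lambda M)^{-1}Mu\neq0$. By implicit differentiation, the Jacobian determinant of the pair is this number times $\partial_\zeta\phi$. So the common zero is nonsingular, and hence isolated in $\mathbb C^2$. By Bézout's theorem there are at most $8d^2$ isolated common zeros, which proves the claim.

The entry $\zeta$ has density $d/2\sigma$. The one-dimensional change of variables formula now gives
$$\mathbb E\big[|\partial_{kl}\phi|\,\mathbf 1_{\phi\in\mathcal I}\big]\le\frac d{2\sigma}\cdot8d^2|\mathcal I|.$$
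Summing over the $N\le d^2$ entries and using (7) proves the bound. □

### A.3 Proof of Theorem 4

*Step 1: accepted steps disturb the samples outside the batch.* By continuity there is a ball $U$ of radius $R$ about $x^*$ on which both assumptions hold, with $s/2$ and $2\chi$ in place of $s$ and $\chi$. Choose $L$ so that
$$|r_j(x+z)-r_j(x)-\nabla r_j(x)^\top z|\le L\Delta^2$$
for all $j$, all $x\in U$, $\Delta\le1$ and $\|z\|\le\sqrt2\Delta$.

Fix $x\in U$, a batch $S$ with $r_S(x)\ne0$, and $j\notin S$. Let $a=\nabla r_j(x)$, and let $e$ be the normalized projection of $a$ onto $\ker J_S(x)$. Then $a^\top e$ is the distance from $a$ to the row space of $J_S(x)$, so $a^\top e\ge s/2$. On $\ker J_S(x)$, the matrix $H$ acts as $A_S(x,r_S)/b$. Hence $\lambda_1<0$ and $\|He\|\le2\chi|\lambda_1|$.

For $y\ge L\Delta$, the event $|r_j(x+z)|\le y\Delta$ confines $a^\top z/\Delta$ to an interval of length $4y$. If $\mu(x+z)\le y\Delta$, this event occurs for some $j\notin S$. Batches with $r_S=0$ are rejected. So Lemma 3 gives, for $x_t\in U$ and $\Delta_t\le1$,
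$$\mathbb P_t\big(\text{accept},\ \mu(x_{t+1})\le y\Delta_t\big)\le Ky\quad\text{for all }y\ge L\Delta_t,\qquad K=\frac{C_1nd^5\chi}{\sigma s}, \tag{8}$$
where $C_1$ is absolute.

*Step 2: a condition for acceptance.* Set $\Lambda=64K$ and
$$h_t=\min\{k\in\mathbb Z_{\ge0}:\ 2^{-k}\Delta_t\le\Lambda\mu(x_t)\},$$
with $h_t=\infty$ if $\mu(x_t)=0$. Suppose that $x_t\in U$, $\Delta_t\le\bar\Delta$ and $h_t=0$. At most $b$ residuals are smaller than $\mu(x_t)$ in absolute value. So every batch, with at most one exception, has
$$\rho=\|r_S\|\ge\Delta_t/\Lambda,\qquad\|g\|\ge\frac{s\rho}{2b}\ge\frac{s\Delta_t}{2b\Lambda}.$$
Such a batch passes the gradient test. For $\alpha<1$ this holds once $\bar\Delta$ is small. For $\alpha=1$ it follows from (3) with $C_0=128C_1$. For small $\bar\Delta$ it also passes the ratio test, since $\|z\|^2\le2\Lambda\bar\Delta\rho\le\rho$ and Lemma 2 gives $|q-1|\le C\max\{1,\Lambda\}\bar\Delta$. There are at least three batches, so
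$$h_t=0\quad\Longrightarrow\quad\mathbb P_t(\text{accept})\ge2/3. \tag{9}$$

We also require $\bar\Delta\le\min\{1,\ \Delta_{\max}/2,\ L^{-2},\ 2/(L\Lambda)\}$. Call iteration $t$ *unlucky* if it is accepted and $\mu(x_{t+1})\le\Delta_t^2/\sqrt{\bar\Delta}$. Let $\tau$ be the first $t$ such that $\Delta_t>\bar\Delta$, or $x_t\notin U$, or iteration $t-1$ was unlucky.

For $t<\tau$, acceptance doubles the radius. After acceptance, for $k\ge1$, we have $h_{t+1}\ge k$ exactly when $\mu(x_{t+1})<2^{2-k}\Delta_t/\Lambda$. Thus (8) gives
$$\mathbb P_t(\text{unlucky})\le K\Delta_t/\sqrt{\bar\Delta},\qquad\mathbb P_t(\text{accept},\ h_{t+1}\ge1)\le\tfrac1{32}, \tag{10}$$
$$\mathbb E_t\big[h_{t+1}\mathbf 1_{\text{accept, not unlucky}}\big]\le\sum_{k\ge1}K2^{2-k}/\Lambda=\tfrac1{16}. \tag{11}$$
In (11), an index $k$ contributes only if $2^{2-k}/\Lambda>\Delta_t/\sqrt{\bar\Delta}\ge L\Delta_t$, so (8) does apply.

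*Step 3: the path is short.* Let $\Psi_t=\Delta_t$ if $h_t=0$, and $\Psi_t=-\Delta_t$ otherwise. Let $t<\tau$. If $h_t=0$, rejection leaves $h_{t+1}=0$, and (9) and (10) give
$$\mathbb E_t\Psi_{t+1}\ge\big(\tfrac23\cdot2+\tfrac13\cdot\tfrac12-\tfrac4{32}\big)\Delta_t=\tfrac{11}8\Delta_t.$$
If $h_t\ge1$, then $\Psi_{t+1}\ge-\Delta_t/2$ except on an event of probability at most $1/32$, on which $\Psi_{t+1}=-2\Delta_t$. In both cases $\mathbb E_t\Psi_{t+1}\ge\Psi_t+\Delta_t/4$. Since $\Psi_0\ge-\bar\Delta$ and $\Psi_{t\wedge\tau}\le2\bar\Delta$, we obtain
$$\mathbb E\sum_{t<\tau}\Delta_t\le12\bar\Delta. \tag{12}$$

*Step 4: the time is short.* First suppose that $\mu(x_0)>0$. Let $\Phi_t=\log_2\Delta_t-2h_t$, with $h_t$ replaced by 0 after an unlucky iteration. Let $t<\tau$. If $h_t=0$, then (9) and (11) give an expected increment of at least $\frac13-\frac18$. If $h_t\ge1$, rejection increases $\Phi$ by 1, and acceptance increases it by at least $1-2h_{t+1}$. The expected increment is then at least $\frac78$.

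So the expected increment always exceeds $\frac16$. Since $\Phi_{t\wedge\tau}\le1$,
$$\mathbb E\tau\le6(1-\log_2\Delta_0+2h_0).$$
As $\mu$ is bounded on $U$, we have $h_0\le C+\log_2(1/\mu(x_0))$. This is the stated bound.

Now suppose that $\mu(x_0)=0$. Some batch has $r_S(x_0)\ne0$, and by Lemma 2 it is accepted once the radius is small enough. So almost surely there is a first accepted step. That step has a density by Lemma 3, and each set $\{r_j=0\}\cap U$ is null because $\nabla r_j\ne0$ on $U$. After this step, almost surely either the process has stopped or $\mu>0$. Hence $\tau$ is finite almost surely.

*Step 5: the loss rises.* Let $V$ be the ball of radius $R/2$ about $x^*$. By (10) and (12), an unlucky iteration occurs before time $\tau$ with probability at most $12K\sqrt{\bar\Delta}$. By (12) and Markov's inequality, $x_\tau\notin U$ with probability at most $24\sqrt2\,\bar\Delta/R$. Choose $\bar\Delta$ so that these two numbers sum to at most $\delta$.

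Outside these events, $\Delta_\tau>\bar\Delta$. So iteration $\tau-1$ was accepted with radius above $\bar\Delta/2$, and it was not unlucky. Therefore $\mu(x_\tau)>\bar\Delta^{3/2}/4$, and $F(x_\tau)\ge\epsilon:=\bar\Delta^3/(32n)$. □

### A.4 Proof of Corollary 5

Fix a repelling minimum and apply Theorem 4 with $\delta=1/2$. Let
$$Z=\{(x,\Delta):\ x\in V,\ F(x)>0,\ \Delta\le\bar\Delta\},$$
and let $B_m$ be the event that $F(x_t)<\epsilon$ for all $t\ge m$. Whenever $t\ge m$ and $(x_t,\Delta_t)\in Z$, we have $\mathbb P_t(B_m)\le1/2$. By Lévy's zero-one law, $\mathbb P_t(B_m)\to1$ almost surely on $B_m$. So almost surely, a run with $F(x_t)\to0$ visits $Z$ only finitely often.

If $\alpha>0$, shrink $V$ so that $\kappa\|g\|^\alpha\le\bar\Delta$ on it for all batches. From a point of $V$, steps are then rejected until the radius is at most $\bar\Delta$. Infinitely many visits to $V$ would therefore give infinitely many visits to $Z$. Countably many such open sets $V$ cover the repelling minima, which proves part 2.

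For part 1, suppose that $x_t$ converges to a repelling point in $V$. Near that point, accepted steps lie on the boundary, so their radii tend to zero. Rejections halve the radius, so $\Delta_t\to0$. The run then stays in $Z$ forever with $F(x_t)\to0$, which has probability zero. The same countable cover finishes the proof. □

### A.5 Proof of Theorem 6

For $x$ near $x^*$, let $p$ be the nearest point of $\mathcal M$, and put $\nu=x-p$ and $D=\|\nu\|$. If $D=0$, all steps are rejected, so assume $0<D\le1$. The matrix $\bar H=\nabla^2F_S(p)$ vanishes on $T_p\mathcal M$. By continuity, its eigenvalues on the normal space lie in $[c,C]$. Hence
$$g=\bar H\nu+O(D^2),\qquad H=\bar H+O(D),\qquad\|g\|\asymp\|r_S\|\asymp D.$$
Here and below, the estimates are uniform in $S$, $M$ and $p$.

The gradient test passes whenever $\Delta\le c_1D^\alpha$, for a constant $c_1>0$. Whenever it passes, $\Delta\le CD^\alpha$, so $\|z\|^2=o(D)$ as $D\to0$, because $\alpha>1/2$. By Lemma 2 the step is then accepted.

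Consider an accepted step. Let $z_N$ be its normal component, and put $\nu'=\nu+z_N$. Since $\mathcal M$ is $C^2$, the new distance satisfies
$$D^+\le\|\nu'\|+C\|z\|^2. \tag{13}$$
From $0\ge2f(z)=\nu'^\top\bar H\nu'-\nu^\top\bar H\nu+o(D^2)$ we get $\|\nu'\|\le CD$. Lemma 1 gives $\lambda Mz=-(g+Hz)=-\bar H\nu'+o(D)$, so
$$\lambda z=-\bar H\nu'+O(\sigma D)+o(D). \tag{14}$$

If $\|\nu'\|\le D/2$, then (13) gives $D^+\le3D/4$. Otherwise, for small $\sigma$ and $D$, equation (14) gives $\lambda\langle\nu',z\rangle\le-cD^2$ and $\lambda\|z\|\le CD$. Thus $\lambda>0$, the step lies on the boundary, and $\langle\nu',z\rangle\le-cD\|z\|$. It follows that
$$D^2=\|\nu'-z_N\|^2\ge\|\nu'\|^2+2cD\|z\|,$$
so $\|\nu'\|\le D-c\|z\|$. By (13), in both cases
$$D^+\le D-c\min\{\Delta,D\}.$$
By concavity of $D\mapsto D^\alpha$, and since $D\le1$ and $\Delta\le CD^\alpha$,
$$D^\alpha-(D^+)^\alpha\ge c\min\{\Delta,D^\alpha\}\ge c_2\Delta. \tag{15}$$
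Summing (15) over accepted steps bounds the path length by $CD_0^\alpha$. By induction, a run started close enough to $x^*$ stays where these estimates hold.

For the rate, note that $D_t$ is non-increasing, and that the radius decreases only when $\Delta_t>c_1D_t^\alpha$. By induction, $\Delta_t\ge\min\{\Delta_0,c_1/2\}D_t^\alpha$. The quantity $W_t=D_t^\alpha+c_2\Delta_t/2$ decreases by at least $c_2\Delta_t/4$ at every iteration, whether accepted or rejected. This is at least a fixed fraction of $W_t$. So $D_t$ and $\Delta_t$ decay geometrically, and $x_t$ converges R-linearly. □

### A.6 Proof of Theorem 8

Let $J_*=J(x^*)$ and $\nu(x)=J_*^\top(J_*J_*^\top)^{-1}r(x)$, so that $J_*\nu=r$. Work in a ball of radius $R$ about $x^*$, and put $\varepsilon=R+\sigma$. The constants below do not depend on $\varepsilon$, which is taken small.

For a batch $S$, let $\bar H=\nabla^2F_S(x^*)$ and $\bar g=\bar H\nu=J_S(x^*)^\top r_S/b$. Then
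$$\|\bar g\|\asymp\|r_S\|,\qquad g=\bar g+O(R\|\bar g\|),\qquad H=\bar H+O(R).$$
Put $\ell_S=\min\{\Delta,\|g\|\}$. In case (c), put $\ell_S=\|g\|$ and regard all steps as accepted. We claim that, for each step that passes the gradient test, there is $\bar z$ in the range of $\bar H$ with
$$\|z\|\asymp\ell_S,\qquad z=\bar z+O(\varepsilon\ell_S),\qquad-\langle\nu,\bar z\rangle\ge\max\{\|\bar z\|^2,\ c\|\bar g\|\ell_S\}. \tag{16}$$

In case (a), Lemma 1 gives $\|g\|\le(\|H\|+\lambda\|M\|)\|z\|$, while $\|z\|\le(1+O(\sigma))\kappa\|g\|$. Since $\kappa\beta<1$, we get $\lambda\ge c$. So the step lies on the boundary, and $\|z\|\asymp\Delta\asymp\ell_S$. Take $\bar z=-(\bar H+\lambda I)^{-1}\bar g$. The second relation in (16) follows from $H+\lambda M=\bar H+\lambda I+O(\varepsilon\lambda)$. The third follows by diagonalizing $\bar H$ and using $\nu^\top\bar H\nu\ge\|\bar g\|^2/\beta$.

In case (b), let $\eta_*=\|\bar g\|^2/(\bar g^\top\bar H\bar g)$. Since $\bar g$ lies in the range of $\bar H$, we have $\eta_*\asymp1$. The Cauchy step is $-\eta M^{-1}g$ with $\eta\le(1+O(\varepsilon))\eta_*$, and its length is of order $\ell_S$. Take $\bar z=-\min\{\eta,\eta_*\}\bar g$. The Cauchy–Schwarz inequality gives $\eta_*\|\bar g\|^2\le\nu^\top\bar H\nu$, and (16) follows. Case (c) is the same, since $\eta\le1/\beta\le\eta_*$. This proves the claim.

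By (16) and Lemma 2, in cases (a) and (b) every step that passes the gradient test is accepted. Moreover $\nu(x+z)=\nu+\bar z+O(\varepsilon\ell_S)$ and $\|\nu+\bar z\|^2\le\|\nu\|^2+\langle\nu,\bar z\rangle$. So for $\nu\ne0$, an accepted step satisfies
$$\|\nu(x+z)\|\le\|\nu\|-c\,\ell_S\frac{\|g\|}{\|\nu\|}+C\varepsilon\ell_S.$$

Let $S^*$ be a batch with the largest gradient norm. That norm is at least $c\|\nu\|$, and $\ell_S\le\ell_{S^*}$ for all $S$. If $S^*$ fails the gradient test, all batches fail it and the iterate does not move. Otherwise $S^*$ is drawn and accepted with probability $\binom nb^{-1}$. For small $\varepsilon$, the expected decrease of $\|\nu\|$ is then at least $c\ell_{S^*}$. In either case,
$$\mathbb E_t\|\nu(x_{t+1})\|\le\|\nu(x_t)\|-c\,\mathbb E_t\|x_{t+1}-x_t\|.$$
The expected path length up to the exit from the ball is therefore at most $C\|\nu(x_0)\|$. Markov's inequality gives stability. In case (c) we also have $\ell_{S^*}\ge c\|\nu\|$, so $\sum_t\|\nu(x_t)\|$ has finite expectation up to the exit. This proves the last statement. □

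### A.7 Proof of Proposition 1

On the open set where $G(x)\ne\theta^*$, the map $(x,\xi_1,\dots,\xi_n)\mapsto r$ is a submersion, because varying $\xi_i$ changes $r_i$ alone and at a nonzero rate. The parametric transversality theorem (Guillemin & Pollack, 1974) states that, for such a family, 0 is a regular value of $x\mapsto r$ for almost every choice of the $\xi_i$. This is the first statement. For the second, Sard's theorem shows that almost every $y$ is a regular value of $(\phi_1,\dots,\phi_n)$, as in Cooper (2021). □

### A.8 Proof of Proposition 2

The space $\ker J_S$ has codimension at most $b$. So for Assumption 2 it suffices to find a subspace of dimension above $b$ on which $A_S(x^*,\omega)$ is negative definite.

*Deep linear networks.* Assumption 1 follows from rank $n$. For the same reason, the function $\langle\sum_{i\in S}\omega_i\xi_i,G\rangle$ has a nonzero gradient with respect to some layer. Fix all layers except this one and an adjacent one. The function becomes $\langle B,W_{l+1}W_l\rangle$ with $B\ne0$. This equals $\sum_ju_j^\top Bv_j$, where $u_j$ and $v_j$ are the outgoing and incoming weights of hidden unit $j$. Each summand is a nonzero bilinear form in its own variables, so it has a negative direction. There are more than $b$ summands.

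*Nonlinear networks.* Since $y\ne0$, some $a_j$ is nonzero at the minimum. Any $b+1$ of the vectors $\nabla_{w_j}r_i=a_j\varphi'(w_j^\top\xi_i)\xi_i$ are then independent, which gives Assumption 1. In the variables $(a_j,w_j)$, the matrix $A_S(x^*,\omega)$ is block diagonal, with blocks
$$\begin{pmatrix}0&v_j^\top\\v_j&*\end{pmatrix},\qquad v_j=\sum_{i\in S}\omega_i\varphi'(w_j^\top\xi_i)\xi_i\ne0.$$
Each of the $m>b$ blocks has a negative eigenvalue. □

### A.9 Proof of Theorem 10

Let $X$ be the $n\times mp$ matrix of inputs. Almost surely, all its square submatrices are nonsingular. Let $\Gamma=\{j:a_j\ne0\}$. We first show that the conditions in Assumptions 1 and 2 hold at every point, minimum or not, where
$$(|\Gamma|-1)p\ge b. \tag{17}$$
The Jacobian contains nonzero multiples of $|\Gamma|p\ge b+1$ columns of $X$, which gives Assumption 1.

For Assumption 2, let $\gamma=X_S^\top\omega$, with blocks $\gamma_l\in\mathbb R^p$. The quadratic form is
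$$Q(\dot a,\dot w)=2\sum_l\dot a_l\langle\gamma_l,\dot w_l\rangle.$$
Fewer than $b$ entries of $\gamma$ vanish, so $\gamma_j\ne0$ for some $j\in\Gamma$. By (17), the columns of $X_S$ in the other blocks of $\Gamma$ span $\mathbb R^b$. So there is $\zeta\in\ker X_S$, supported on the blocks in $\Gamma$, with $\zeta_j=\gamma_j$. Define two directions, with all unlisted components zero:
$$v_1:\ \ \dot w_l=\zeta_l/a_l\ \ (l\in\Gamma),\qquad\qquad v_2:\ \ \dot a_j=a_j,\ \ \dot w_j=-w_j.$$
Both lie in $\ker J_S$. Moreover $Q(v_2-tv_1)=Q(v_2)-2t\|\gamma_j\|^2$, which is negative for large $t$.

*Part 1.* At an overfitting minimum, $G-\theta^*$ is a nonzero vector of $\ker X$, so it has more than $n$ nonzero entries. Hence $(|\Gamma|+m_0)p>n\ge b+(m_0+1)p$, and (17) holds. So every overfitting minimum is repelling.

Condition (17) also holds whenever all gates are nonzero. At such a point, $\lambda_1<0$ for every batch with $g\ne0$, so the step has a density by Lemma 3. The set where $F$ or some gate vanishes is null. By induction, almost surely the run never enters it. Part 2 of Corollary 5 now shows that every accumulation point of a run with $F(x_t)\to0$ satisfies $G=\theta^*$. For a bounded run, this gives $G(x_t)\to\theta^*$.

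*Part 2.* Define $x^*$ by $(a_j,w_j)=(1,\theta_j^*)$ on the nonzero blocks of $\theta^*$, and by $(a_j,w_j)=(0,e_1)$ on the others. Near $x^*$, the equations $a_jw_j=\theta_j^*$ on the former blocks and $a_j=0$ on the latter define a manifold $\mathcal M$ of codimension $k=m_0p+m-m_0$. On $\mathcal M$ we have $G=\theta^*$.

The range of $DG(x^*)$ is a coordinate subspace of dimension $k\le b$, and every $X_S$ is injective on it. Hence $\ker J_S(x^*)=\ker DG(x^*)=T_{x^*}\mathcal M$, and Theorem 6 applies.

*Part 3.* Since $n<mp$, there is $\zeta\in\ker X$ with $\|\zeta\|=2$. The point with all gates equal to 1 and $w=\theta^*+\zeta$ is a minimum of rank $n$ with test error 4. Theorem 8(c), applied at this point with a small $\delta$, proves the claim. □
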